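# On Ammunition Rationing over a Finite Horizon: Conjecture B Holds Outside a Bounded Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

A defender holds $x$ units of continuously divisible ammunition and must survive a Poisson stream of enemy aircraft for $t$ more time units. A shot of size $y$ destroys an aircraft with probability $1-q^y$, and a miss is fatal. Conjecture B says that the optimal shot is nondecreasing in $x$. Its infinite-horizon analogue is false, and it has been suggested that finite-horizon counterexamples might lie at large $x$ and $t$. We prove that there are none there. Once the stock exceeds a threshold that does not depend on $t$, the optimal shot is unique, continuous and strictly increasing in the stock. Once $t$ exceeds another threshold, this is so for all stocks. The conjecture remains open in the bounded rectangle left over, and for integer ammunition.

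Short title: Conjecture B for Large Stocks

Key Words: Bomber problem, optimal allocation, log-concavity

## 1. Introduction and summary.

A defender meets enemy aircraft at the epochs of a Poisson process. At each encounter he may fire any real amount $y$ of his remaining stock, and he survives the encounter with probability $1-q^y$. He wants to maximize the probability of surviving to a fixed horizon. By a choice of units, the arrival rate is 1 and $q=e^{-1}$, so that making $q$ small amounts to making the stock large. Let $K(x,t)$ be an optimal shot when the stock is $x$ and the remaining time is $t$. The problem goes back to Klinger and Brown (1968), and three properties of $K$ have been studied:

(A) $K(x,t)$ is nonincreasing in $t$.

(B) $K(x,t)$ is nondecreasing in $x$.

(C) $x-K(x,t)$ is nondecreasing in $x$.

Samuel (1970) proved (A) and (C) for integer ammunition, and Bartroff et al. (2010a) proved them in the continuous setting used here. Property (B) has resisted proof. Simons and Yao (1990) related it to log-concavity of the survival probability. Bartroff et al. (2010b) found the asymptotic form of $K$ for small $t$. Bartroff (2011) computed $K$ for $x\le 2\log(1+1/t)$, where (B) holds. On the negative side, Weber (2013) refuted (B) in slightly altered models, and Kamihigashi (2017) refuted it when time and ammunition are both discrete.

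Shepp, Simons and Yao (1991) showed that the infinite-horizon rationing function first decreases, and later jumps downward, as the stock grows. They remarked that a finite-horizon counterexample might likewise appear only for large stocks, long horizons and small $q$, where computation is difficult. Our result rules this out for continuous ammunition.

**Theorem.** *For the continuous problem above there are absolute constants $x^*$ and $t^*$ such that $K(\cdot,t)$ is unique, continuous and strictly increasing*

(i) *on $[x^*,\infty)$, for every $t>0$;*

(ii) *on $[0,\infty)$, for every $t\ge t^*$.*

This falls short of the full conjecture, since the rectangle $x<x^*$, $t<t^*$ is not settled. The proof runs as follows.

(a) It suffices to show that the logarithm of the survival probability is strictly concave in $x$. Optimizing a shot preserves this property. Averaging over the next arrival time does not, because it subtracts a variance from the curvature.

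(b) Scaling the stock up and the horizon down gives an *upper* bound on the curvature (Section 2). The bound is in the spirit of the differential Harnack inequality of Li and Yau (1986).

(c) Integrating that bound across the length of one shot controls the variance. This yields a *lower* bound valid for all $(x,t)$, which is positive when $t\ge C(1+\sqrt x)$ (Section 3).

(d) For larger stocks, a deficiency of concavity can be created only in a bounded region. From there the optimal policy merely transports it. We show that very little of it travels far, and that random arrival times spread this remainder too thinly to matter (Section 4).

## 2. Results on the survival probability.

Put $a(y)=1-e^{-y}$, and let $P(x,t)$ be $e^t$ times the optimal survival probability. Then

$$P(x,t)=1+\int_0^tH(x,s)\,ds,\qquad H(x,t)=\max_{0\le z\le x}a(x-z)P(z,t).\tag{1}$$

Let $z=z(x,t)$ be the largest maximizer, $z^-$ the smallest, and $y=x-z$. We use the following from Bartroff et al. (2010a, Theorems 1.1, 1.2 and 3.2): the solution of (1) with $P\le e^t$ is unique and continuous, and $z$ is nondecreasing in both variables. Since $\log a$ is strictly concave, in fact $z(x,t)\le z^-(x',t)$ for $x<x'$.

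Three functions of a shot size will be needed:

$$\eta=a'/a,\qquad m=-\eta'=\eta(1+\eta),\qquad b(y)=y^2m(y).$$

The function $b$ decreases from 1 to 0, and $|(\log b)'|\le1$. With $P_x$ the right derivative, put

$$p=P_x/P,\quad G=tP_t/P,\quad h=\eta(y),\quad \delta=h-p,\quad \Delta=1-G(x,t)+G(z,t),$$

$$\kappa=\eta^{-1}(p)=\log(1+1/p),\quad n=x/\kappa,\quad L=\frac{\kappa}{n+1},\quad \tau=\log(1+1/t),\quad \rho=\frac{1+\sqrt x}{t}.$$

These are evaluated at $(x,t)$, and $p(u)$, $\kappa(u)$, and so on, denote values at $(u,t)$. The letters $c$ and $C$ stand for positive constants that may change from line to line.

**Lemma 1.**

(i) *We have $p\le t$, and $e^xP_x$ is nondecreasing in $x$. If $x\le\tau$, the only maximizer is $0$ and $P=1+ta(x)$. If $x>\tau$, every maximizer $u$ is positive and satisfies $x-u=\kappa(u)\ge\tau$.*

(ii) *The functions $p$ and $G$ are locally Lipschitz for $t>0$. With $S=-p_x$ and $E=G_x$, almost everywhere*

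$$E=G\delta=tp_t\ge p/P,\qquad tG_t=G\Delta,\qquad \kappa_x=S/m(\kappa)\le1,\tag{2}$$

$$a(x)S+E\ge e^{-x}p,\qquad a(x)\delta\le\Delta\le1.\tag{3}$$

By (i), a property known on $[0,x_0]\times(0,T]$ is available at $(z,t)$ for all $x\le x_0+\tau(T)$ and $t\le T$. We call this *induction on the stock*.

**Proof.** Since $H=\max_{u\ge0}(1-e^ue^{-x})P(u,t)$, both $H$ and $P$ are convex in $e^{-x}$. Thus $e^xP_x$ is nondecreasing. Also $H_x=e^{-y}P(z,t)=Hh\le P$, so $p\le t$, with equality at $x=0$. Convexity excludes concave corners, so $p(u)=\eta(x-u)$ at a positive maximizer $u$. The point $0$ can be a maximizer only if $t\le\eta(x)$. This proves (i).

Let $\Pi_{x,t}$ be the probability measure on $[0,t]$ with mass $1/P$ at $0$ and density $H(x,s)/P$. The envelope theorem gives $(tH)_t=H(1+G(z))$ almost everywhere. Hence

$$p=\int h(x,s)\,d\Pi_{x,t},\qquad G=\int\{1+G(z(x,s),s)\}\,d\Pi_{x,t},\tag{4}$$

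with both integrands set to $0$ at the atom. As $h$ is nondecreasing in $s$, we get $p\le h(1-1/P)\le hG$, and so $G\delta\ge p/P$.

Let $\psi=G-a(x)p$. By (4), $\psi$ is the mean under $\Pi_{x,t}$ of

$$1+G(z,s)-a(x)h=\psi(z,s)+a(x).$$

The measure $\Pi_{x,t}$ increases stochastically with $t$. It also does so with $x$, because for $x'>x$ the ratio $H(x',s)/H(x,s)=\exp\int_x^{x'}h$ is at least 1 and nondecreasing in $s$. By induction on the stock, $\psi$ is nonnegative and nondecreasing in both variables. This bounds the slopes of $p$ from above, and convexity bounds them from below. Now (2) and (3) follow by differentiation. □

Inequalities involving $S$ and $E$ are meant almost everywhere. Since $p$ and $G$ are continuous, those that are linear in $S$ and $E$, with continuous coefficients, then hold for every $t$ and almost every $x$.

Define

$$A=A(p)=\kappa m(\kappa)=b(\kappa)/\kappa=p\,g(\kappa),\qquad g(\kappa)=\kappa/a(\kappa).$$

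The function $g$ is 1-Lipschitz, with $1\le g\le1+\kappa$. The derivative $A'(p)=\kappa\coth(\kappa/2)-1$ is at least 1, and it is increasing and 1-Lipschitz in $\kappa$. In particular, $A$ is concave in $p$. So is $1/\kappa$, which is the logarithmic mean of $p$ and $1+p$.

**Lemma 2.** *We have $G\le n$, and, for all real $\xi$,*

$$x(A-xS)-2\xi xE+\xi^2G\Delta\ge0.\tag{5}$$

**Proof.** Iterating (1) writes $P$ as a sum over $N\ge0$ of integrals of $\prod_{i\le N}a(y_i)$ over the arrival times, where the $y_i$ are the optimal shots. Let $\mathbb E$ denote expectation under this measure, normalized. Multiplying shots by $e^\sigma$ and times by $e^{-\xi\sigma}$ gives a feasible policy. Hence, by Jensen's inequality,

$$\log\frac{P(e^\sigma x,e^{-\xi\sigma}t)}{P(x,t)}\ge\mathbb E\sum_{i\le N}\Big\{\log\frac{a(e^\sigma y_i)}{a(y_i)}-\xi\sigma\Big\}.$$

Equality holds at $\sigma=0$, and the summands have bounded derivatives in $\sigma$. First derivatives give $\mathbb EN=G$ and $\mathbb E\sum y_i\eta(y_i)=xp$. Second derivatives give (5) with $\mathbb E\sum b(y_i)$ in place of $xA$.

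Now give weight $y_i/x$ to the point $\eta(y_i)$, and put the remaining weight at $0$. The resulting distribution has mean $p$. Concavity of $A$ and of $1/\kappa$ yields $\mathbb E\sum b(y_i)\le xA$ and $\mathbb EN\le x/\kappa$. □

With $\xi=0$, (5) says that $\kappa_x\le\kappa/x$. So $n$ is nondecreasing in $x$, as it is in $t$. It follows that

$$\kappa-L\le y(x')\le\kappa(x')\qquad\text{for all }x'\ge x.\tag{6}$$

The upper bound is $\delta\ge0$. For the lower bound, fire successive optimal shots from $x'$ at the fixed time $t$. These shots are nonincreasing. The shot $y''$ that first brings the stock below $x$ leaves at most $ny''$, so $y''\ge x/(n+1)=\kappa-L$.

In particular $1/y\le1/\kappa+1/x$. Since $\delta=\int_y^\kappa b(v)v^{-2}dv$, we obtain

$$x\delta\le b(y),\qquad E\le b(y)/\kappa\le e^LA.\tag{7}$$

Call $[z^-,x]$ the *window* of $(x,t)$. Taking left limits in (6) gives $x-z^-\le\kappa$. Hence, when $n\ge2$, for $u$ in the window,

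$$n-1\le n(u)\le n,\qquad \kappa(u)=\kappa\,(1+O(1/n)).\tag{8}$$

**Lemma 3.**

(i) $t\min(1,x,\kappa)\le CG$.

(ii) $\kappa\le C(1+\sqrt x)\log(2+\rho)$ *and* $L\le C\min\{\rho,\log^2(2+\rho)\}$.

**Proof.** Let $v=\frac12\min(1,x,\kappa)$. On $[x-v,x]$ we have $p(u)\le1/\kappa(u)\le2/\kappa$. Thus $G/t=H/P\ge a(v)/e$, which is (i).

Combining (i) with $G\le n$ gives $L\le C(1/t+x/t^2)$. This proves (ii) for $\rho\le1$. For $\rho\ge1$ it suffices to bound $\kappa$, and if $x\le1$ we may use $\kappa\le x+\tau$.

So let $\rho\ge1$ and $x\ge1$. Put $j=\lceil\sqrt x\rceil$, $\theta=t/2j\le1$ and $t_i=t-i\theta$. Define $u_0=x$, $u_{i+1}=z(u_i,t_{i+1})$ and $\kappa_i=\kappa(u_i,t_i)$. If $i<j$ and $\kappa_i\ge1+\tau(t/2)$, then $u_i\ge1$, and by (i) the measure $\Pi_{u_i,t_i}$ gives mass at least $c\theta$ to $[t_{i+1},t_i]$. By (4), $p(u_i,t_i)\ge c\theta\,h(u_i,t_{i+1})$, whence

$$\kappa_{i+1}\ge u_i-u_{i+1}\ge\kappa_i-C\log(2+\rho).$$

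If $\kappa$ exceeded a large multiple of $j\log(2+\rho)$, we would obtain $j$ shots each larger than $\sqrt x$, which is impossible. □

We cannot yet exclude jumps in $K$, so derivatives of $h$ must be treated as measures. For fixed $t$, let $\hat S=-dh$ and $\hat E=dG(z(\cdot,t),t)$, both measures in $x$. For $x\le\tau$, they have densities $h+h^2$ and $0$.

Let $X(u)=X_t(u)=\inf\{x:z(x,t)\ge u\}$. This Lipschitz function is constant on each *gap*, that is, on each nondegenerate interval $[z^-,z]$. Elsewhere $X=u+\kappa(u)$ and $X'=1+\kappa_u\le\min(2,X/u)$. Writing $X_\#$ for the image of a measure, we have on $x>\tau$

$$dx=X_\#(X'du),\qquad \hat S=X_\#(S\,du),\qquad \hat E=X_\#(E\,du).\tag{9}$$

Away from the atoms produced by gaps, this gives

$$x\hat S-A(h)\,dx=X_\#\big((uS-A)\,du\big).\tag{10}$$

Finally, differentiating (1) and (4) gives $\partial_t(Pp)=Hh$ and

$$\partial_t(PS)=H(\hat S-\delta^2),\qquad \partial_t(PE)=H(\hat E+\delta\Delta),\qquad \partial_t(PA)=H(A(h)+\delta J).\tag{11}$$

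Here $J=A'(p)-\{A(h)-A(p)\}/\delta\le\kappa-y\le L$. These are identities between measures in $x$, after integration in $t$.

## 3. A lower bound for the curvature.

Fix $\kappa^*$ with $b((\kappa^*-1)/2)\le1/8$.

**Lemma 4.** *Let $n$ be sufficiently large.*

(i) *If $\kappa\ge\kappa^*-1$, then $\Delta\ge3/4$ and $x\delta\le1/8$.*

(ii) *If $\kappa\le\kappa^*+1$, then $\Delta\ge1/10$, and*

$$\int_z^x(A-p)\,du=b(y)-yh+O(1/n),\qquad \int_z^x(A-uS)\,du=b(y)-x\delta+O(1/n).\tag{12}$$

**Proof.** On the window, $y(u)$ and $\kappa(u)$ exceed $\kappa/2$. So (7) gives $1-\Delta=\int_z^xE\le2b(\kappa/2)$ and $x\delta\le b(\kappa/2)$. This proves (i).

In case (ii), (8) shows that $p(u)$ and $A(p(u))$ equal $h$ and $A(h)$ up to factors $1+O(1/n)$. Since $yh\le1$ and $yA(h)=b(y)\le1$, (12) follows, the second formula by integration by parts.

Put $\tilde\Delta(u)=1-G(u)+G(z)$. Then $\tilde\Delta(u)\ge\Delta(u)$ on $[z,x]$, while $\tilde\Delta(z)=1$ and $\tilde\Delta(x)=\Delta$. By (5) with $\xi=2$, and $G(u)\le u/\kappa(u)$,

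$$\tilde\Delta'=-E\ge-\tilde\Delta/\kappa(u)-(A-uS)/4.$$

Here $A-uS\ge0$ and $\int_z^xdu/\kappa(u)\le1+O(1/n)$. Thus $\Delta\ge e^{-1}-\frac14-O(1/n)\ge\frac1{10}$. □

Let $\alpha=e^{-21}/2$. We shall choose $\epsilon$ small, then $n_0$ large, then $M$ large. In this section, $c$ and $C$ do not depend on these three unless so indicated. Let $\phi$ equal $1+\epsilon$ on $[0,\kappa^*]$ and $1-\epsilon$ on $[\kappa^*+1,\infty)$, and be linear in between. Put

$$\lambda=\phi(\kappa)+M\rho^\alpha.$$

**Proposition 1.** *For all $x,t>0$, $\;U:=xS+\lambda E-A\ge0$.*

**Proof.** By (11),

$$\partial_t(PU)=H\{\hat U+\delta(V+t\lambda_t-J)\},\tag{13}$$

where $\hat U=x\hat S+\lambda\hat E-A(h)\,dx$ and $V=\lambda\Delta-x\delta$. Note that $t\lambda_t\ge-\alpha M\rho^\alpha$, because $\kappa$ is nonincreasing in $t$. Also $J\le L\le C\rho^\alpha$ by Lemma 3.

*Step 1: the case $n\le n_0+1$.* By Lemma 3(i) and $G\le n$,

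$$\log P\le t\min(1,x)\le C(n_0).\tag{14}$$

Moreover, $x+\kappa=(n+1)^2L\le C(n_0)\rho^\alpha$. Multiply the first inequality of (3) by $x/a(x)$, which is at most $1+x$. Using $x\eta(x)\ge1-x$, $A\le(1+\kappa)p$, $\phi\ge1-\kappa$ and $E\ge p/P$, we get, for large $M$,

$$U\ge(M\rho^\alpha-x-\kappa)\,p/P-(x+\kappa)p\ge0.$$

*Step 2: the measure $\hat U$.* Suppose that $n\ge n_0-1$ and that $U\ge0$ on $[0,z]$. We claim that at such points

$$\hat U\ge0\ \text{ if }\kappa\le\kappa^*,\qquad \hat U\ge-C\epsilon\delta\,dx\ \text{ otherwise}.\tag{15}$$

Away from atoms, (9) and (10) give

$$\hat U=X_\#\big(\{U(u)+(\lambda(X)-\lambda(u))E(u)\}\,du\big).$$

First suppose that $x\le1$ or $M\rho^\alpha\le1$. Then $uS+3E\ge0$ for $u\le z$, by (3) or by the hypothesis, respectively. On the window $L\le1$, so $E\le3A$ by (7). Hence $\kappa_u\ge-9/n(u)\ge-\frac12$ on $[z^-,z]$. So there is no gap, $X'\ge\frac12$, and

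$$\hat E\le6A(h)\,dx,\qquad \hat S\ge-18A(h)\,dx/z.\tag{16}$$

Now $\lambda(z)-\lambda\le\phi(y)-\phi(\kappa)\le2\epsilon(\kappa-y)$, and the middle term vanishes unless $\kappa^*<\kappa\le\kappa^*+2$. Since $\delta\ge m(\kappa)(\kappa-y)$, (15) follows.

Next suppose that $x\ge1$ and $M\rho^\alpha\ge1$. For $u\in[z^-,z]$ we have $u\le xn/(n+1)$, so $\rho(u)^\alpha\le(1-c/n)\rho^\alpha$. By (8), $\phi(\kappa(u))\le\phi(\kappa)+C\epsilon/n$. Therefore, for small $\epsilon$,

$$\lambda(u)\le(1-c/n)\lambda.$$

This settles the nonatomic part.

At a gap, write $[p]=p(z)-p(z^-)>0$, and take integrals over $[z^-,z]$. The atom of $\hat U$ is $\lambda\int E-x[p]$. Put $\tilde p(u)=\eta(x-u)$. Then $\tilde p$ agrees with $p$ at both ends of the gap, and $\int\tilde p=\int p$ because both ends are maximizers. Also $A(\tilde p)+u\tilde p_u=x\tilde p_u$. Integration by parts gives

$$\int(A-uS)=x[p]+\int\{A(p)-A(\tilde p)\}.$$

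Both $g(\kappa(u))$ and $g(x-u)$ equal $g(\kappa)+O(\kappa/n)$, and $\int\tilde p\le\int\tilde p_u=[p]$. So the last integral is $O(\kappa[p]/n)=O(x[p]/n^2)$. Consequently

$$(1-c/n)\lambda\int E\ge\int(A-uS)\ge(1-C/n^2)\,x[p],$$

and the atom is nonnegative when $n_0$ is large.

*Step 3: the function $V$.* Suppose that $n\ge n_0$ and that $U\ge0$ on $[0,z]$. We claim that

$$V\ge2\alpha M\rho^\alpha+\tfrac14\mathbf 1\{\kappa\ge\kappa^*-1\}.\tag{17}$$

If $\kappa\ge\kappa^*-1$, Lemma 4(i) gives $V\ge\lambda/2$. If $\kappa<\kappa^*-1$ and $\lambda\ge20$, Lemma 4(ii) gives $V\ge\lambda/10-1\ge\lambda/20$.

In the remaining case, $\kappa(u)\le\kappa^*$ and $\lambda(u)\le\lambda\le20$ throughout the window. Freeze $\lambda$ at its value at $x$, and put

$$f(u)=\lambda G(u)-up(u),\qquad \hat f(u)=\lambda\{1+G(z(u))\}-uh(u).$$

Then $\hat f-f=\lambda\Delta(u)-u\delta(u)$. By (15), and because $A(p)-p$ is increasing in $p$,

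$$d\hat f\ge\{A(h)-h\}\,du\ge\{A(p)-p\}\,du.$$

Hence

$$\tilde V(u):=\hat f(x)-f(u)-\int_u^x(A-p)\ \ge\ \lambda\Delta(u)-u\delta(u).$$

We have $\tilde V(x)=V$. By (12), $\tilde V(z)=\lambda-b(y)+O(1/n)\ge M\rho^\alpha$, once $n_0$ is large in terms of $\epsilon$. Taking $\xi=\lambda$ in (5) gives

$$\tilde V'=-(uS+\lambda E-A)\ge-\frac{\lambda G(u)}u\{\lambda\Delta(u)-u\delta(u)\}\ge-\frac{\lambda\tilde V^+}{\kappa(u)}.$$

Therefore $V\ge e^{-21}\tilde V(z)$, which proves (17).

*Step 4.* Use induction on the stock. By (15) and (17), the right side of (13) is nonnegative wherever $n\ge n_0$, provided $\epsilon$ is small and $M$ is large. For fixed $x$, the function $n$ increases continuously from $0$ as $t$ increases. Step 1 thus gives $U\ge0$ until $n$ has passed $n_0$, and thereafter $PU$ is nondecreasing in $t$. □

**Proposition 2.** *There are $\rho_0,c_0\in(0,1)$ such that $S\ge c_0p/(1+x)$ whenever $\rho\le\rho_0$.*

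**Proof.** Take $\rho_0$ so small that $M\rho^\alpha$ and $L$ are at most $\epsilon/4$. Recall that $A\ge p$.

If $\kappa\ge\kappa^*+1$, Proposition 1 and (7) give

$$xS\ge\{1-(1-3\epsilon/4)e^{\epsilon/4}\}A\ge\epsilon A/4.$$

Next let $\kappa\le\kappa^*+1$ and $n\ge n_0$. It suffices to show that $E\le(1-c)A$, for then $xS\ge cA/2$ when $\epsilon$ is small. We may assume that $E\ge A/2\ge c/\kappa$. As $G\le n$ and $x\delta\le1$, this forces $G\ge cn$ and $x\delta\ge c$.

On the window, $G(u)\ge G-1$. By (5) and (16),

$$d\delta=S\,du-\hat S\le C\,du/(x\kappa).$$

So $\delta(u)\ge c/x$ for $x-c\kappa\le u\le x$. There, (5) with $\xi=u\delta(u)$ gives $A-uS\ge uG\delta^2\ge c/\kappa$. By (12), $x\delta\le b(\kappa)-c$. Hence $E\le x\delta/\kappa\le(1-c)A$.

Finally let $n\le n_0$, and allow constants to depend on $n_0$. Since $t\ge1/\rho_0$, (14) gives $P\le C$ and $x\le C/t$. Thus $p(u)\ge ct$ for $u\le x$. If $x\le\tau$, then $S=m(\kappa)\ge p$. Otherwise $y\ge\tau$, and

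$$1-\Delta=\int_z^xE\ge\int_z^xp/P\ge c.$$

Both parts of (3), together with $G\le x/\kappa\le x(1+p)$, now yield

$$a(x)S\ge e^{-x}p-G\Delta/a(x)\ge p\,\{1-\Delta-O(1/t)\}\ge cp$$

for small $\rho_0$. □

## 4. Large stocks.

From now on, constants may depend on all those fixed above. Let $Q=1-e^{-t}P$ be the failure probability, and put

$$D=\{\rho\ge\rho_0\},\qquad D'=\{\rho\ge\rho_0/4\}.$$

In $D'$, for large $x$,

$$Q\le e^{-c\sqrt x},\qquad \kappa\ge y\ge c\sqrt x.\tag{18}$$

For the first bound, divide the stock equally among the first $j$ aircraft, where $j$ is a large multiple of $\sqrt x$. This policy fails with probability at most $(et/j)^j+te^{-x/j}$. For the second, the monotonicity of $e^xP_x$ gives $p\le Q/(1-Q)$, and then (6) applies.

**Lemma 5.** *In $D'$, $\;E\ge c\,t\rho^{0.9}p$.*

**Proof.** Write $B=\epsilon't\rho^{0.9}=\epsilon'(1+\sqrt x)\rho^{-0.1}$, with $\epsilon'$ small. On the part of $D'$ where $x$ is bounded or $n\le n_0+1$, both $t$ and $B/\epsilon'$ are bounded, by (14) and Lemma 3. There $E\ge p/P\ge Bp$.

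Next let $\rho_0/4\le\rho\le R$, for a fixed $R$, and let $x$ be large. Then $\kappa$, $y$, $t$ and $G$ are all of order $\sqrt x$, and $\lambda$ is bounded. On the window, $p(u)$ and $h(u)$ are of order $p$. Proposition 1 gives $uS\ge A(p)-\lambda G\delta$. Also $u\hat S\le A(h)\,du$, by (5) and (10), since the atoms of $\hat S$ are negative. As $A(h)-A(p)\le C\kappa\delta$, we get

$$d\delta\ge-C\delta\,du/\sqrt x.$$

So $\delta(u)\le C\delta$ on $[z,x]$, and $\delta=\int_z^xS\ge cp-C\delta$. Thus $\delta\ge cp$, and $E\ge Bp$ for small $\epsilon'$.

Finally let $\rho\ge R$, $n\ge n_0$ and $x$ be large, and use induction on the stock. By (9),

$$\hat E\ge(z/x)E(z)\,dx\ge(1-2/n)Bh\,dx.$$

Lemma 4 gives $\Delta\ge3/4$. By Lemma 3, both $B/n$ and $G/n$ are at most $C\rho^{-0.1}\log(2+\rho)$, which is below $1/20$ once $R$ is large. Since $tB_t=B/10$, (11) yields

$$\partial_t\{P(E-Bp)\}\ge H\Big\{\delta\Big(\Delta-\frac{2B}n\Big)-\frac{2Bp}n-\frac{Bp}{10G}\Big\}\ge\frac{P(E-Bp)}{5t}.$$

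Hence $E-Bp$, which is nonnegative when $n$ reaches $n_0$, stays nonnegative. □

The lemma has two consequences for large $x$ in $D'$. First, $(\log p)_t$ and $-\kappa_t$ are at least $c\rho^{0.9}$. Since $I(x):=\int_x^\infty p=-\log(1-Q)$ lies between $Q$ and $2Q$,

$$Q(x,t-\Theta)\le2\exp(-c\Theta\rho^{0.9})\,Q(x,t),\qquad 0\le\Theta\le t.\tag{19}$$

Second, $p\le\theta h$ for a constant $\theta<1$. If $n$ is large, (9) then gives $I(x)\le\theta(1+2/n)I(z)\le\theta'I(z)$ with $\theta'<1$. It follows that $I(x'(1+2/n))\le\theta'I(x')$ for all $x'\ge x$. Summing a geometric series,

$$\int_x^\infty Q\le C\kappa Q\qquad\text{when }x\text{ and }n\text{ are large}.\tag{20}$$

We now measure the deficiency of concavity. Put

$$\omega(x)=c_0(1+x)^{-3},\qquad \nu_t(dx)=P\,(\omega p-S)^+dx,\qquad W(x,t)=e^{-t}\nu_t((x,\infty)).$$

The measure $\nu_t$ vanishes for $x\le\tau$, and it vanishes off $D$ by Proposition 2. By (3), its density is at most $P\{p+(1+t)E\}$. Thus $W\le C(1+t)^2$.

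By (11),

$$\partial_t\{P(\omega p-S)\}=H(\omega h+\delta^2-\hat S).$$

For $x\le\tau$ the right side is nonpositive. For $x>\tau$, we use (9), $\delta\le h$ and $H(X(u))\le P(u)$ to bound it by

$$X_\#\nu_t+Hh\Big\{\omega(x)+h-\frac{\omega(z)}{\min(2,x/z)}\Big\}dx.$$

If $y\ge1$, then $\min(2,x/z)\le\{(1+x)/(1+z)\}^2$. The expression in braces is then at most $h-c_0(1+x)^{-4}$. By (18), this is negative in $D$ once $x$ exceeds some constant $x_1$. Consequently, in $D$,

$$\nu_t\le\nu_{t'}+\int_{t'}^t(X_{s\#}\nu_s+\sigma_s\,dx)\,ds,\qquad 0\le t'<t.\tag{21}$$

Here $\sigma$ is bounded and is supported where $\tau<x\le x_1$. On this part of $D$ we have $t_0<t\le C$, with $t_0=\eta(x_1)$.

**Lemma 6.** *We have $W=0$ for $t\le t_0$. For all large $x$ and all $t$,*

$$W(x,t)\le2\exp(-\log^3x)\,Q(x,t).$$

**Proof.** By (21), $W$ satisfies in $D$ the integrated form of

$$W_t+W\le W(z,t)+\Sigma,$$

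where $\Sigma$ is bounded and vanishes unless $x\le x_1$ and $t_0<t\le C$. Gronwall's inequality gives $W=0$ for $t\le t_0$.

The same argument gives a comparison principle. Let $\Psi\ge0$ be nonincreasing in $x$. Suppose that $\Psi\ge W$ at an initial time, and that on each line of fixed $x$ in $D$ it either remains so or, from some time on, satisfies $\Psi_t+\Psi\ge\Psi(z,t)+\Sigma$. Then $\Psi\ge W$ at all later times. To see this, apply Gronwall's inequality to $\sup_x(W-\Psi)^+$, noting that $W(\cdot,t)$ is constant off $D$.

From (1),

$$Q_t+Q=Q(z,t)+e^{-y}\{1-Q(z,t)\}\ge Q(z,t)+e^{-x-t}.\tag{22}$$

Since $z$ is nondecreasing in $t$, the principle applies to a large multiple of $Q(x,t-t_0/2)$. So

$$W(x,t)\le CQ(x,t-t_0/2),\qquad t\ge t_0.$$

Now fix a large number $\ell$. By (19), $W\le e^{-\ell^3}Q$ wherever $\rho\ge\ell^4$. For the rest of $D$ we use a delay that grows with time. For $t\ge\ell$ put

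$$\Theta(t)=\frac\ell2\Big(\frac t\ell\Big)^{1/\sqrt\ell},\qquad s=t-\Theta(t),\qquad \Psi(x,t)=\int_x^\infty Q(x',s)\,dx'.$$

Then $\ell/2\le\Theta\le t/2$ and $\Theta'=\ell^{-1/2}\Theta/t$.

Let $\rho_0\le\rho\le\ell^4$ and $t\ge\ell$. Then $x$ and $n$ are large, and $\Sigma=0$. For every $x'\ge x$, (6) and Lemmas 3 and 5 give

$$y(x',s)\ge\kappa(x,s)-L(x,s)\ge y+c\Theta\rho^{0.9}-C\log^2(2+\rho)\ge y+\gamma,$$

where $\gamma=c\Theta\rho^{0.9}$ with a smaller $c$. So $z(x',s)\le z-\gamma+(x'-x)$. By (22),

$$\Psi_t+\Psi\ge(1-\Theta')\Psi(z-\gamma,t)\ge(1-\Theta')\{\Psi(z,t)+\gamma Q(z,s)\}.$$

By (20) and Lemma 3, $\Psi(z,t)\le Ct\rho\log(2+\rho)\,Q(z,s)$. Hence

$$\gamma Q(z,s)\ge c\,\ell^{-0.45}(\Theta/t)\,\Psi(z,t)\ge2\Theta'\,\Psi(z,t).$$

It follows that $\Psi_t+\Psi\ge\Psi(z,t)$.

At $t=\ell$, the condition $\rho\le\ell^4$ implies $x\le\ell^{10}$. There $\Psi\ge Q(x+1,\ell/2)\ge\frac12e^{-x-1}$, because the first aircraft may survive the entire stock. So $e^{\ell^{11}}\Psi\ge W$ at those points. The comparison principle now gives

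$$W\le e^{-\ell^3}Q+e^{\ell^{11}}\Psi,\qquad t\ge\ell.$$

Given $(x,t)$ in $D$ with $x$ large, take $\ell=\log x$. If $\rho\ge\ell^4$ we are done. Otherwise $t\ge\ell x^{1/3}$, so $\Theta\ge e^{\sqrt\ell/3}$. By (19) and (20), $\Psi\le Cxe^{-c\Theta}Q$, and the asserted bound follows. It extends off $D$, since $W(\cdot,t)$ is constant there and the bound is decreasing in $x$. □

It remains to turn this bound on the mass of $\nu_t$ into a bound on its density.

**Proposition 3.** *There is an $x_2$ such that $S\ge\omega p/2$ for all $x\ge x_2$ and all $t$.*

**Proof.** We may assume that $(x,t)\in D$, $t>t_0$ and $x$ is large. By Lemma 3, every optimal shot at a stock of at most $x+1$ and a time of at least $t_0$ is at most $d=C\sqrt x\log x$.

We first show that $X_s(u)$ decreases in $s$ at rate at least $c$ while $X_s(u)\in[x,x+1]$ and $t_0\le s\le t$. Let $x'=X_s(u)$ and $z'=z(x',s)\ge u$. Let $\theta>0$ be small, and put

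$$\Omega(v)=\log\{a(x'-v)P(v,s)\},\qquad \tilde\Omega(v)=\log\{a(x'-c\theta-v)P(v,s+\theta)\}.$$

For $x-2d\le v\le z'$, Lemma 5 gives $p(v,s+\theta)\ge e^{2c\theta}p(v,s)$ for a suitable $c$. Also $\eta(x'-c\theta-v)\le e^{2c\theta}\eta(x'-v)$, since $x'-v\ge2$. Thus $\tilde\Omega'\ge e^{2c\theta}\Omega'$ on this interval, and

$$\tilde\Omega(z')-\tilde\Omega(v)\ge e^{2c\theta}\{\Omega(z')-\Omega(v)\}\ge0.$$

So the largest maximizer of $\tilde\Omega$ is at least $z'$. That is, $X_{s+\theta}(u)\le x'-c\theta$, as claimed.

By (21), on $[x-d,x+1]$ every $\nu_s$ with $s\le t$ is dominated by

$$\bar\nu=\int_{t_0}^tX_{s\#}\nu_s\,ds.$$

For an interval $\mathcal I\subset[x,x+1]$, (21) and Fubini's theorem therefore give

$$\nu_t(\mathcal I)\le\int_{x-d}^{x+1}\big|\{s\in[t_0,t]:X_s(u)\in\mathcal I\}\big|\,\bar\nu(du)\le C|\mathcal I|\,\bar\nu([x-d,\infty)).$$

By Lemma 6, the last mass is at most $Ce^t\exp\{-\log^3(x/2)\}\,Q(x-2d,t)$.

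For $x'\ge x-2d$, (6) and the monotonicity of $n$ give $\kappa(x')\ge\kappa-C\log^2x$. Integrate the resulting bound on $p(x')$ up to $x^3$, and use (18) beyond that point. This gives $Q(x-2d,t)\le\exp(C\log^2x)\,p$.

On $[x,x+1]$ we have $P\ge e^t/2$ and $p(x')\ge p/3$. So, for large $x$,

$$(\omega p-S)^+\le\exp(-\tfrac12\log^3x)\,p\le\omega p/2$$

on that interval. □

**Proof of the Theorem.** Put $t^*=(1+\sqrt{x_2})/\rho_0$. If $t\ge t^*$, Propositions 2 and 3 give $S>0$ for almost every $x$. The same holds for $t\le t_0$, by Lemma 6. In either case $\kappa(\cdot,t)$ is continuous and strictly increasing. By Lemma 1, $K=x$ for $x\le\tau$. For $x>\tau$, $K=\kappa(z,t)$, where $z$ is the unique solution of $z+\kappa(z,t)=x$. This proves (ii), and it proves (i) for $t\le t_0$.

If $t>t_0$, every optimal shot is at most $C\sqrt x\log x$ for large $x$. So all maximizers lie in $[x_2,\infty)$ once $x\ge x^*$, with $x^*$ independent of $t$. There $\kappa(\cdot,t)$ is strictly increasing by Proposition 3, and the same argument proves (i). □

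## 5. Discussion.

Both halves of the proof use the dependence of the optimal shot on the remaining time. In Section 3, a change in the stock is traded against a change in the horizon. In Section 4, a delay makes the shots larger, and the random timing of the arrivals smooths the deficiency. With an infinite horizon the optimal shot does not depend on time, and neither mechanism is available. This suggests why the irregularities found by Shepp, Simons and Yao have no counterpart at large stocks here.

We have not computed $x^*$ and $t^*$. The values implicit in the proof are far too large for a numerical check of the remaining rectangle, so a complete proof of Conjecture B along these lines would need much sharper estimates. The arguments also use continuous rescaling of the stock, and they say nothing about integer ammunition.

## References

Bartroff, J. (2011). A proof of the bomber problem's spend-it-all conjecture, *Sequential Analysis* **30** 52–57.

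Bartroff, J., Goldstein, L., Rinott, Y. and Samuel-Cahn, E. (2010a). On optimal allocation of a continuous resource using an iterative approach and total positivity, *Adv. Appl. Prob.* **42** 795–815.

Bartroff, J., Goldstein, L. and Samuel-Cahn, E. (2010b). The spend-it-all region and small time results for the continuous bomber problem, *Sequential Analysis* **29** 275–291.

Kamihigashi, T. (2017). 41 counterexamples to property (B) of the discrete time bomber problem, *Ann. Oper. Res.* **248** 579–588.

Klinger, A. and Brown, T. A. (1968). Allocating unreliable units to random demands, *Stochastic Optimization and Control*, edited by H. Karreman, pp. 173–209. Wiley, New York.

Li, P. and Yau, S.-T. (1986). On the parabolic kernel of the Schrödinger operator, *Acta Math.* **156** 153–201.

Samuel, E. (1970). On some problems in operations research, *J. Appl. Prob.* **7** 157–164.

Shepp, L., Simons, G. and Yao, Y.-C. (1991). On a problem of ammunition rationing, *Adv. Appl. Prob.* **23** 624–641.

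Simons, G. and Yao, Y.-C. (1990). Some results on the bomber problem, *Adv. Appl. Prob.* **22** 412–432.

Weber, R. (2013). ABCs of the bomber problem and its relatives, *Ann. Oper. Res.* **208** 187–208.
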